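\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}[1]{\langle #1\rangle}

\title{Power-BCubed: Biclustering Evaluation without Ranking Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biclusterings are often evaluated by applying a clustering measure to the micro-objects, that is, to the cells of the data matrix. We ask whether such a measure prefers the better of two object clusterings when both are combined with the same feature clustering. MOCICE-BCubed F$_1$, CE and E4SC need not: the shared feature clustering can reverse their verdict. We add three ordinal consistency conditions to the five usual meta-evaluation conditions for clusterings and determine what remains. Among the measures that depend only on the sizes of each object's cluster, its class and their intersection, the possible rankings of partitions are exactly those of a new two-parameter family, Power-BCubed. With no assumption on the form of the measure, we prove that no symmetric measure satisfies the eight conditions. Under one further monotonicity condition, we also determine all possible rankings of clusterings whose clusters are pure.
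\end{abstract}

\section{Introduction}

A biclustering algorithm groups objects and attaches a set of features to each group. In external validation, its output, the \emph{candidate}, is compared with a \emph{gold standard}, whose groups are called \emph{classes}. One may score the object side and the feature side separately. One may also follow Patrikainen and Meil\u{a} \cite{PM}, view each bicluster as a set of object--feature pairs, or \emph{micro-objects}, and score both sides jointly with a measure for traditional clusterings.

The choice of this measure is guided by meta-evaluation conditions. Rosales-M\'endez and Ram\'irez-Cruz \cite{RR} argue that it should meet the conditions for traditional clusterings as well as those for biclusterings, and introduce MOCICE-BCubed F$_1$ for this purpose. Their first theorem connects the two settings: attaching one fixed feature set to all clusters and classes does not change the score. Thus, a trivial and correct feature side never affects the comparison of two object clusterings.

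Here we ask what happens when the shared feature side is arbitrary. If two algorithms group the features identically, the one that groups the objects better should win, whatever mistakes they share. We show that this fails for MOCICE-BCubed F$_1$ on a $6\times3$ matrix. We then look for all measures whose verdicts survive a shared feature clustering and a shared block of unrelated objects, and cannot be overturned by a vanishing fraction of the data.

These requirements only concern rankings against a fixed gold standard, yet they leave little freedom. In a class that includes BCubed, MOCICE-BCubed, the pair-counting indices and the variation of information, they force an explicit formula with two parameters. They also exclude every measure, inside or outside this class, that treats the candidate and the gold standard symmetrically.

Section~\ref{sec:back} states the conditions, reviews related work and exhibits the reversal. Section~\ref{sec:prop} introduces Power-BCubed and characterizes it. Section~\ref{sec:gen} deals with measures of arbitrary form, and Section~\ref{sec:conc} concludes.

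\section{Background and previous work}
\label{sec:back}

The micro-objects transformation replaces a bicluster with object set $\bar G$ and feature set $\mathring G$ by the set $\bar G\times\mathring G$. We consider measures $f$ that depend only on the resulting clusterings and are unchanged by renaming micro-objects. Higher scores are better. A cluster is \emph{pure} if it lies inside a class.

The first five conditions collected in \cite{RR} are the following, where A.1 to A.4 are due to Amig\'o et al.\ \cite{Am}. We impose them only when the candidate and the gold standard are partitions of the same set.

\begin{enumerate}[{A}.1-]
\item \textit{Homogeneity}: Splitting a cluster that meets exactly two classes into its two pure parts raises the score.
\item \textit{Completeness}: Merging two clusters contained in the same class raises the score.
\item \textit{Rag Bag}: Let $n\ge2$. Suppose that one cluster consists of $n$ objects of one class and one stray object of another, and that a second cluster consists of $n$ objects of $n$ different classes. Moving the stray object to the second cluster raises the score.
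\item \textit{Clusters size versus quantity}: Let $r\ge2$. Given a pure cluster of size $r+1$ and $r$ pure clusters of size two, splitting all the pairs is worse than detaching one object from the large cluster.
\item \textit{Perfect match}: The best score is attained by the gold standard and by no other candidate.
\end{enumerate}

As in the statement of \cite{RR}, the clusters in A.4 need not be whole classes. Our proofs use this generality. The other five conditions come from \cite{PM} and apply to arbitrary biclusterings.

\begin{enumerate}[{B}.1-]
\item \textit{Penalty for non-intersection area}: Adding to the candidate an object that lies in no cluster and no class lowers the score.
\item \textit{Background independence}: Objects in no cluster and no class do not affect the score.
\item \textit{Scale invariance}: Replicating each object and feature $k$ times preserves the score.
\item \textit{Copy invariance}: Taking $k$ disjoint copies of the candidate and the gold standard preserves the score.
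\item \textit{Multiple cluster coverage penalty}: A single bicluster spanning several classes is not optimal.
\end{enumerate}

On partitions, $f$ is a function of the contingency \emph{table} $X=(n_{ij})$, where $n_{ij}=|G_i\cap C_j|$. Its row sums $g_i$ are the cluster sizes and its column sums $c_j$ are the class sizes. Tables are taken up to permutations of rows and columns. Two tables are \emph{comparable} if they have the same column sums, so that they describe candidates for the same gold standard.

We write $X+Y$ for the block-diagonal sum, $kX$ for the sum of $k$ copies, and $XY$ for the Kronecker product. The list $(p_1,\ldots,p_m)$ denotes a one-column table, $\one_N$ is the column of $N$ ones, and $[k]$ is the $1\times1$ table with entry $k$. Thus $[k]X$ is $X$ with all entries multiplied by $k$, and $X^\circ=\sum_j[c_j]$ is the perfect table comparable with $X$.

An object partition and a feature partition define a grid biclustering. If the object side has table $X$ and the feature side has table $Z$, the micro-objects have table $XZ$, a fact also used by Robert et al.\ \cite{RVB}. We can now state our conditions, in which $X,X'$ are any comparable tables and $Z$ is any table.

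\begin{enumerate}[{C}.1-]
\item \textit{Shared features}: $f(X)\le f(X')$ if and only if $f(XZ)\le f(X'Z)$.
\item \textit{Shared block}: $f(X)\le f(X')$ if and only if $f(X+Z)\le f(X'+Z)$.
\item \textit{Vanishing influence}: If $f(X)<f(X')$ and $Z,Z'$ are comparable, then $f(kX+Z)<f(kX'+Z')$ for some $k$.
\end{enumerate}

We call $f$ \emph{admissible} if it satisfies A.1 to A.5 and C.1 to C.3. We call it \emph{local} if $f(X)$ depends only on the multiset of triples $\ty{n_{ij},g_i,c_j}$ of the nonzero entries, and \emph{symmetric} if $f(X^\top)=f(X)$. BCubed F$_1$, MOCICE-BCubed F$_1$, Rand's index, its adjusted version and the variation of information (VI) are local and symmetric. CE \cite{PM} and E4SC \cite{Gu} are symmetric.

The closest earlier work is that of Meil\u{a} \cite{Me}, who characterizes VI and Rand's index and proves an impossibility theorem for bounded measures. Her axioms include numerical identities, such as convex additivity. Identities of this kind also underlie the partition entropies of \cite{SJ} and the framework of Xiang et al.\ \cite{Xi}, whose join-weighted decomposition implies C.2 and C.3. We assume no such identity. G\"osgens et al.\ \cite{GTP} test known indices against a list of properties, and Gagolewski \cite{Ga} advocates an asymmetric measure. Generalized entropies are used for validation in \cite{Ro,TM}, whereas here they arise from the conditions. The pairing of C.2 with C.3 is borrowed from the theory of scoring rules in voting \cite{Yo}.

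To see that C.1 can fail, take six objects in two classes of three. One candidate puts them in a single cluster and another makes them singletons, so $X=(3,3)^\top$ and $X'=\one_3+\one_3$. Both candidates put three features, from three different classes, in one cluster, so $Z=\one_3^\top$. Table~\ref{tab} shows that three measures prefer the first candidate on the objects and the second on the micro-objects.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
&$X$&$X'$&$XZ$&$X'Z$\\ \hline
MOCICE-BCubed F$_1$&\textbf{1/3}&1/6&1/21&\textbf{1/15}\\
$1-{}$CE&\textbf{1/2}&1/3&1/6&\textbf{1/3}\\
E4SC&\textbf{2/3}&1/2&2/7&\textbf{1/3}\\ \hline
\end{tabular}
\caption{Reversals caused by a shared feature clustering. The better score of each pair is in bold.}
\label{tab}
\end{table}

\section{Our proposal}
\label{sec:prop}

For $1<\beta<2$ and $\gamma>0$, we define \emph{Power-BCubed} on partitions by
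\begin{equation}\label{eq:M}
M_{\beta,\gamma}(X)=\frac{\sum_{i,j}n_{ij}^{\beta}\,(n_{ij}/g_i)^{\gamma}}{\sum_j c_j^{\beta}}.
\end{equation}
Each object is scored by its precision to the power $\gamma$ times its recall to the power $\beta-1$, and is weighted by its class size to the power $\beta-1$.

This description extends to overlapping biclusterings. Let $U_{\cal G}$ and $U_{\cal C}$ be the sets of micro-objects covered by the candidate and by the gold standard, and let $I$ be their intersection. Put
$$q(G,C)=\left(\frac{|G\cap C|}{|G|}\right)^{\gamma}\left(\frac{|G\cap C|}{|C|}\right)^{\beta-1},\qquad \omega(x)=\Big|\bigcup_{C\ni x}C\Big|^{\beta-1}.$$
For $x\in I$, let $q_1(x)$ be the mean of $\max_{C\ni x}q(G,C)$ over the clusters $G\ni x$, and let $q_2(x)$ be the mean of $\max_{G\ni x}q(G,C)$ over the classes $C\ni x$. These means are modelled on the Cluster Identity Index of \cite{RR}. We set
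\begin{equation}\label{eq:Mgen}
M_{\beta,\gamma}({\cal G},{\cal C})=\frac{|I|}{|U_{\cal G}|}\cdot\frac{\sum_{x\in I}\omega(x)\sqrt{q_1(x)q_2(x)}}{\sum_{x\in U_{\cal C}}\omega(x)},
\end{equation}
which reduces to Eq.~\ref{eq:M} on partitions.

We will repeatedly use the quantities
$$\delta_\alpha(r)=\frac{(r+1)^\alpha-r^\alpha-1}{\alpha-1},\qquad \delta_1(r)=(r+1)\log(r+1)-r\log r,$$
which are positive for $\alpha\ge0$ and $r\ge1$. We have $\delta_0=1$. For $\alpha>0$, we have $\delta_\alpha(0)=0$ and $\delta_\alpha''(r)=\alpha((r+1)^{\alpha-2}-r^{\alpha-2})$. Hence
\begin{equation}\label{eq:delta}
\delta_\alpha(r)/r\ \text{ is }\ \begin{cases}\text{strictly decreasing in } r&\text{if }\alpha<2,\\ \text{constant}&\text{if }\alpha=2,\\ \text{increasing and unbounded}&\text{if }\alpha>2.\end{cases}
\end{equation}

\begin{theorem}\label{th:suff}
Power-BCubed is local and admissible. On arbitrary biclusterings it takes values in $[0,1]$ and satisfies A.5 and B.2 to B.5. It satisfies B.1 whenever the score is not already zero.
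\end{theorem}

\begin{proof}
Locality follows from $\sum_jc_j^\beta=\sum_{i,j}n_{ij}c_j^{\beta-1}$. The denominator in Eq.~\ref{eq:M} is the same for comparable tables. The numerator is positive, additive on sums and multiplicative on products. This gives C.1 to C.3.

The split in A.1 raises two ratios $n_{ij}/g_i$ to $1$, and A.2 follows from $\beta>1$. The move in A.3 raises the numerator by
$$(n^\beta-n^{1-\gamma})\big(1-(n/(n+1))^\gamma\big)>0,$$
or by more if the class of the stray object already occurs in the second cluster. Condition A.4 reads $\delta_\beta(r)<r\delta_\beta(1)$, which holds by Eq.~\ref{eq:delta}.

Both factors in Eq.~\ref{eq:Mgen} are at most $1$. The score is $1$ exactly when $U_{\cal G}=U_{\cal C}$ and $q_1=q_2=1$ everywhere, that is, when every cluster is a class and every class is a cluster. This gives A.5 and B.5, and B.2 is immediate. Scaling and copying preserve $q_1,q_2$ and multiply all counts, and all weights, by common factors, which gives B.3 and B.4. Finally, the change in B.1 preserves $I$ and $\omega$, increases neither $q_1$ nor $q_2$, and enlarges $U_{\cal G}$.
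\end{proof}

We now turn to the converse. The next two lemmas hold for every admissible measure $f$, local or not. The first shows that $f$ is governed by a homomorphism or by a derivation, an alternative familiar from the theory of preordered semirings \cite{Fr}.

\begin{lemma}\label{lem:loss}
There are functions $L$ and $a$ on tables, both additive on sums, and a real number $\kappa$, with the following properties.
\begin{enumerate}[(i)]
\item For comparable tables, $f(X)\le f(X')$ if and only if $L(X)\ge L(X')$. The loss $L$ is zero on perfect tables and positive on all others.
\item The function $a$ is positive and multiplicative. With $s(k)=a([k])$ and $w(X)=\sum_js(c_j)$, we have
$$a=w+\kappa L,\qquad L(XZ)=a(Z)L(X)+w(X)L(Z).$$
\end{enumerate}
In particular, $L([k]X)=s(k)L(X)$.
\end{lemma}

\begin{proof}
Every table is uniquely a sum of connected blocks, so the tables embed in an abelian group. Let $D$ be the subgroup of differences $X-X'$ of comparable tables, and declare $X-X'\ge0$ if $f(X)\le f(X')$. This is well defined: if $X+Y'=X'+Y$, then by C.2 the statements $f(X)\le f(X')$ and $f(Y)\le f(Y')$ are both equivalent to $f(X+Y')\le f(X'+Y')$. Two applications of C.2 show that sums of nonnegative elements are nonnegative.

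Thus $D$ modulo ties is a totally ordered group. It is Archimedean by C.3 and nontrivial by A.5. By H\"older's theorem \cite{Fu}, such a group has an additive order embedding $\lambda$ into $\mathbb R$, unique up to a positive factor. Setting $L(X)=\lambda(X-X^\circ)$ gives (i).

By C.1, the map $d\mapsto\lambda(dZ)$ is another such embedding, so $\lambda(dZ)=a(Z)\lambda(d)$ for some $a(Z)>0$. This identity makes $a$ additive and multiplicative, and so $w(X)=a(X^\circ)$. Applying $\lambda$ to
$$XZ-X^\circ Z^\circ=(X-X^\circ)Z+(Z-Z^\circ)X^\circ$$
gives the formula for $L(XZ)$. Since $XZ=ZX$, we get
$$(a(Z)-w(Z))L(X)=(a(X)-w(X))L(Z),$$
so $a-w$ is a constant multiple of $L$.
\end{proof}

The \emph{cost} of a change is the resulting increase in $L$. An \emph{$r$-detachment} replaces an entry $r+1$ of a one-column table by the two entries $r$ and $1$. We put $b=L(\one_2)$.

\begin{lemma}\label{lem:cost}
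For $r\ge2$, any $r$-detachment costs less than $r$ times as much as any $1$-detachment. In particular, it costs less than $rb$, and any $1$-detachment costs more than $L(2,1)/2$. Moreover, $a(\one_N)=N$ for all $N$.
\end{lemma}

\begin{proof}
For the first claim, apply A.4 to the sum of the first column and $r$ copies of the second. The two special cases come from the columns $[2]$ and $[3]$.

Passing from $[3]\one_N$ to $(2,1)\one_N$ takes $N$ $2$-detachments, so $a(\one_N)L(2,1)<2Nb$. Passing from $[2]\one_N$ to $\one_2\one_N$ takes $N$ $1$-detachments, so $a(\one_N)b>NL(2,1)/2$. The multiplicative function $a(\one_N)/N$ therefore lies between two positive constants. Taking powers of $N$ shows that it equals $1$.
\end{proof}

\begin{theorem}\label{th:local}
A local measure is admissible if and only if, for some $1<\beta<2$ and $\gamma>0$, it ranks every two comparable tables as $M_{\beta,\gamma}$ does.
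\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:suff}. Let $f$ be local and admissible. The triples $\ty{n,g,c}$ with $1\le n\le\min(g,c)$ form a monoid $T$ under coordinatewise multiplication. Let $\tau(X)\in\mathbb Q[T]$ be the formal sum of the triples of $X$, so that $\tau$ respects sums and products.

The elements $\tau(X)$ span $\mathbb Q[T]$. Indeed, $\tau(\one_c)=c\ty{1,1,c}$ and $\tau(\one_g^\top)=g\ty{1,g,1}$. Moreover, completing the row and the column of an entry $n$ with ones gives a table with
$$\tau=\ty{n,g,c}+(g-n)\ty{1,g,1}+(c-n)\ty{1,1,c}.$$
Tables with the same $\tau$ are comparable and have the same score, hence the same $L$, $w$ and $a$. Being additive, these functions define linear maps on $\mathbb Q[T]$, to which the identities of Lemma~\ref{lem:loss} extend by bilinearity.

Put $u(g)=a\ty{1,g,1}$. Both $s$ and $u$ are positive and completely multiplicative. Lemma~\ref{lem:cost} gives $a\ty{1,1,c}=1$, so the identity
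\begin{equation}\label{eq:types}
\ty{n,g,c}\ty{1,n,1}\ty{1,1,n}=\ty{n,n,n}\ty{1,g,1}\ty{1,1,c}
\end{equation}
yields $a\ty{n,g,c}=s(n)u(g)/u(n)$. From $a=w+\kappa L$ we also obtain
\begin{equation}\label{eq:su}
s(n)=n-\kappa L(\one_n),\qquad nu(n)=n+\kappa L(\one_n^\top).
\end{equation}

For $n\ge2$, condition A.3 says that $[n]+\one_{n+1}^\top$ is better than $(n,1)^\top+\one_n^\top$. Thus $L(d_n)<0$, where
$$d_n=\ty{n,n,n}-\ty{n,n+1,n}+n\ty{1,n+1,1}-n\ty{1,n,1}.$$
Since $w(d_n)=0$, we have
\begin{equation}\label{eq:rag}
\kappa L(d_n)=a(d_n)=\big(s(n)-nu(n)\big)\left(1-\frac{u(n+1)}{u(n)}\right).
\end{equation}

Suppose that $\kappa=0$. Then $a\ty{n,g,c}=n$, and $\ell=L/a$ turns products in $T$ into sums. As $\ell\ty{n,n,n}=0$, Eq.~\ref{eq:types} gives $\ell\ty{n,n+1,n}=\ell\ty{1,n+1,1}-\ell\ty{1,n,1}$. Hence $L(d_n)=0$, a contradiction.

So $\kappa\neq0$. By Eq.~\ref{eq:su}, the factor $s(n)-nu(n)$ has the sign of $-\kappa$, and so does $\kappa L(d_n)$. Eq.~\ref{eq:rag} therefore gives $u(n+1)<u(n)$ for $n\ge2$. In particular $u(2)^2=u(4)<u(2)$, so $u(2)<1$, and Eq.~\ref{eq:su} shows that $\kappa<0$. Thus $f$ ranks comparable tables as $a$ does.

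Condition A.2 now reads $s(x+y)>s(x)+s(y)$, so $s$ is increasing and $s(2)>2$. A positive, monotone, completely multiplicative function is a power, as one sees by placing $n^k$ between consecutive powers of $2$. Hence $s(n)=n^\beta$ and $u(n)=n^{-\gamma}$, with $\beta>1$ and $\gamma>0$, and $a$ is the numerator in Eq.~\ref{eq:M}. Finally, A.4 gives $\delta_\beta(2)<2\delta_\beta(1)$, so $\beta<2$ by Eq.~\ref{eq:delta}.
\end{proof}

\section{Measures of arbitrary form}
\label{sec:gen}

We now drop locality. We first describe how an admissible measure can rank \emph{pure candidates}, those whose clusters are all pure, and then deduce that it cannot be symmetric. The first step uses one more condition, which says that an error is no less serious when it is made on a larger scale.

\begin{enumerate}[{C}.1-]
\setcounter{enumi}{3}
\item \textit{Size monotonicity}: $f([k]X+X^\circ)\le f([k]X^\circ+X)$ for all $X$ and $k$.
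\end{enumerate}

For an admissible measure, C.4 means that $s(k)\ge1$ for all $k$. It is automatic when $\kappa=0$, since then $s(k)=a(\one_k)=k$.

For a column $P=(p_1,\ldots,p_m)$ with sum $c$, let $S_\alpha(P)=\sum_ip_i^\alpha$ and let
$$H_\alpha(P)=\frac{1}{1-\alpha}\log\frac{S_\alpha(P)}{c^\alpha}$$
be its R\'enyi entropy, extended by continuity to all $\alpha\in[0,\infty]$. It is non-increasing in $\alpha$, and strictly decreasing unless all the $p_i$ are equal. Define
$$h(P)=\varphi\big(L(P)/s(c)\big),\qquad \varphi(t)=\begin{cases}\kappa^{-1}\log(1+\kappa t)&\text{if }\kappa\ne0,\\ t&\text{if }\kappa=0.\end{cases}$$
By Lemma~\ref{lem:loss}, $h(PQ)=h(P)+h(Q)$ and $h([k]P)=h(P)$. For columns with equal sums,
\begin{equation}\label{eq:hdiff}
h(P)-h(Q)=\varphi\big((L(P)-L(Q))/a(Q)\big).
\end{equation}
Since $\varphi$ is increasing, A.2 implies that $h$ increases when an entry is cut into pieces.

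Additive functions that are monotone under majorization are known to be mixtures of R\'enyi entropies; see \cite{MPST} and \cite[Proposition II.4]{RHT}. That result does not apply here, because we only know monotonicity under cutting and assume no continuity. The next two lemmas, in which $f$ is admissible and satisfies C.4, close this gap by means of A.4.

\begin{lemma}\label{lem:hartley}
There is $K>0$ such that $h(\one_N)=K\log N$ for all $N$, and $h(P)\le K\log m$ for every column $P$ with $m$ entries.
\end{lemma}

\begin{proof}
We first show that a column $P$ with $m$ entries and sum $c>m$ satisfies
\begin{equation}\label{eq:hart}
h(P)\le h(\one_c)\log m/\log c.
\end{equation}
Let $n$ be large, $k=\lceil\log_c(n^2m^n)\rceil$ and $J=n-k\ge1$. Cut each of the $m^n$ entries of $P^n$ into as many pieces of size $c^J$ as possible, and cut its remainder into powers of $c$ according to its base-$c$ digits. There are at least $c^k-m^n\ge2$ pieces of size $c^J$. Cut one of them into $c$ pieces of size $1$ and $c-1$ pieces of each size $c,\ldots,c^{J-1}$. Call the resulting column $Q$. It contains every size $1,c,\ldots,c^J$, and for $j<J$ its pieces of size at most $c^j$ have sum at most $(m^n+1)c^{j+1}$.

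For $j=0,\ldots,J-1$ in turn, merge the pieces of size $c^j$ in groups of $c$. This is possible because the total and all other pieces are then divisible by $c^{j+1}$. There are at most $2m^n$ groups at each stage. A piece of size $c^{j+1}$ is present, so after division by $c^j$ each merge takes a column $(R,c,\one_c)$ to $(R,c,c)$, for some list of integers $R$. By A.2 and Lemma~\ref{lem:cost},
$$L(R,c,\one_c)-L(R,c,c)\le L(R,c,\one_c)-L(R,2c)\le\sum_{r=c}^{2c-1}rb\le2c^2b.$$
Undoing the division multiplies this bound by $s(c^j)$, which is at most $s(c^J)$ by C.4. The process ends at $E=[c^J]\one_{c^k}$, and $a(E)=c^ks(c^J)\ge n^2m^ns(c^J)$. Therefore
$$L(P^n)-L(E)\le L(Q)-L(E)\le4c^2b\,n\,m^ns(c^J)\le\frac{4c^2b}{n}\,a(E).$$
By Eq.~\ref{eq:hdiff}, $nh(P)\le kh(\one_c)+o(1)$, and Eq.~\ref{eq:hart} follows.

For $x,y\ge2$, applying Eq.~\ref{eq:hart} to $[y]\one_x$ gives
$$\frac{h(\one_x)}{\log x}\le\frac{h(\one_x)+h(\one_y)}{\log x+\log y},$$
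that is, $h(\one_x)/\log x\le h(\one_y)/\log y$. So this ratio is a constant $K>0$. For any column $P$, Eq.~\ref{eq:hart} applied to $[2]P$ completes the proof.
\end{proof}

We rescale $L$ so that $K=1$, and put $\beta=1-\kappa$. For a column with sum $c$ we have $a(P)=s(c)e^{\kappa h(P)}$. Taking $P=\one_c$ gives $s(c)=c^\beta$, so $\beta\ge0$ by C.4, and
\begin{equation}\label{eq:a}
a(P)=c^\beta e^{(1-\beta)h(P)}.
\end{equation}

We will use a theorem of Jensen \cite[Proposition 3.7]{Je}: if two finite distributions satisfy $H_\alpha(P)>H_\alpha(Q)$ for all $\alpha\in[0,\infty]$, then $Q^{\otimes n}$ majorizes $P^{\otimes n}$ for all large $n$. The idea of turning majorization into merging with a small auxiliary distribution appears in Li \cite{Li}.

\begin{lemma}\label{lem:renyi}
There is a probability measure $\mu$ on $[0,\infty]$ such that $h(P)=\int H_\alpha(P)\,d\mu(\alpha)$ for every column $P$.
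\end{lemma}

\begin{proof}
Suppose that $H_\alpha(P)>H_\alpha(Q)$ for all $\alpha$. We claim that $h(P)\ge h(Q)$. Scale $P$ and $Q$ to a common sum and let $n$ be large. Jensen's theorem and the concavity of $\min(\cdot,t)$ give
\begin{equation}\label{eq:maj}
\sum_{p\in P^n}\min(p,t)\ge\sum_{q\in Q^n}\min(q,t)\qquad(t\ge0).
\end{equation}
Form $B$ by cutting each entry $q$ of $Q^n$ according to its binary digits. The pieces of $q$ of size at most $2^j$ have sum at most $\min(q,2^{j+1}-1)$. Form $A$ by writing each entry $p$ of $P^n$ as $\sum_{i=0}^ld_i2^i$, with all $d_i\in\{1,2\}$, and cutting it into $d_i$ pieces of each size $2^i$. The pieces of $p$ of size at most $2^j$ have sum at least $\min(p,2^{j+1}-1)$.

By Eq.~\ref{eq:maj}, for every $j$ the pieces of size at most $2^j$ have at least as large a sum in $A$ as in $B$. Hence $B$ can be obtained from $A$ by merging. Indeed, remove from both columns as many ones as $B$ has. The remaining ones of $A$ are even in number, so we can pair them, halve all pieces and repeat. Thus $nh(Q)\le h(B)\le h(A)$.

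The entries of $P^n$ take $n^{O(1)}$ distinct values, and each value is cut into $O(n)$ pieces. Mark the relative positions of all these cuts in $[0,1]$. Let $W$ be an integer column proportional to the gaps between the marks, including the endpoints. Then $W$ has $n^{O(1)}$ entries, and $P^nW$ is obtained by cutting a scaled version of $A$. By Lemma~\ref{lem:hartley}, $h(A)\le nh(P)+O(\log n)$, which proves the claim. Applying it to $P^n\one_2$ and $Q^n$ shows that it also holds under the weak inequalities $H_\alpha(P)\ge H_\alpha(Q)$.

We finish as in \cite{MPST}. The functions $\alpha\mapsto(H_\alpha(P)-H_\alpha(Q))/k$, with $k$ a positive integer, form a rational subspace of $C[0,\infty]$. By the claim, sending such a function to $(h(P)-h(Q))/k$ is a well-defined positive linear map. It sends the constant $\log2$ to $\log2$, so it is bounded by the supremum norm. Continuity and the Hahn--Banach theorem extend it to a functional of norm one on $C[0,\infty]$ that sends $1$ to $1$. By the Riesz theorem, this functional is integration against a probability measure.
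\end{proof}

\begin{theorem}\label{th:pure}
The rankings of pure candidates induced by admissible measures satisfying C.4 are exactly those given by the following losses, where $P_j$ lists the cluster sizes inside class $j$.
\begin{enumerate}[(i)]
\item $\displaystyle\sum_j\frac{c_j^\beta-S_\beta(P_j)}{\beta-1}$, where $0\le\beta<2$ and $\beta\ne1$.
\item $\displaystyle\sum_jc_j\int H_\alpha(P_j)\,d\mu(\alpha)$, where $\mu$ is a probability measure on $[1,2]$ with
\begin{equation}\label{eq:mu}
\int\delta_\alpha(2)\,d\mu(\alpha)\le4\,\mu(\{1\})\log2.
\end{equation}
\end{enumerate}
Case (ii) describes $L$ whenever $\kappa=0$.
\end{theorem}

\begin{proof}
Let $f$ be admissible and satisfy C.4. The table of a pure candidate is $\sum_jP_j$, so it suffices to determine $L$ on columns. Let $P'$ arise from $P$ by an $r$-detachment. Then $S_\alpha(P')-S_\alpha(P)=(1-\alpha)\delta_\alpha(r)$. Lemma~\ref{lem:renyi} and the mean value theorem for the logarithm give
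\begin{equation}\label{eq:cost}
L(P')-L(P)=\eta\,\big(h(P')-h(P)\big)=\eta\left(\int_{[0,\infty)}\frac{\delta_\alpha(r)}{\xi_\alpha}\,d\mu+\mu(\{\infty\})\Delta\right).
\end{equation}
Here $\eta$ lies between $a(P)$ and $a(P')$, $\xi_\alpha$ lies between $S_\alpha(P)$ and $S_\alpha(P')$, and $\Delta=H_\infty(P')-H_\infty(P)\ge0$. The cases $\beta=1$ and $\alpha=1$ hold directly, with $\eta=c$ and $\xi_1=c$ respectively. Note also that $2^{-\alpha}\delta_\alpha(1)$ is bounded.

\emph{The lowest order is $\beta$.} Take $P=(x,r+1)$, with $r\in\{1,2\}$ and $x\to\infty$. Then $\Delta=0$ and $x^\alpha\le\xi_\alpha\le3x^\alpha$. By Eq.~\ref{eq:a} and Lemma~\ref{lem:hartley}, $\eta$ is within constant factors of $x^\beta$. So the cost is within constant factors of
$$\int_{[0,\infty)}\delta_\alpha(r)\,x^{\beta-\alpha}\,d\mu.$$
For $r=2$ the cost is bounded above by Lemma~\ref{lem:cost}, so $\mu([0,\beta))=0$ by monotone convergence. For $r=1$ it is bounded away from zero, so $\mu(\{\beta\})>0$ by dominated convergence. If $\beta=1$, then $\eta=\xi_1$ and the cost for $r=1$ tends to exactly $2\mu(\{1\})\log2$.

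\emph{The case $\beta\ne1$.} Suppose that $\mu$ is not concentrated at $\beta$. Then $Q=(2,1)$ satisfies $h(Q)<H_\beta(Q)$. Put $\rho=\exp\big((1-\beta)(h(Q)-H_\beta(Q))\big)$. The column $P=[t]Q^n$ has smallest entry $t$, and $a(P)=\rho^nS_\beta(P)$ by Eq.~\ref{eq:a}.

If $\beta>1$, then $\rho>1$. Take $t=3$ and perform a $2$-detachment. Its cost is below $2b$, so $\eta\ge a(P)-2(\beta-1)b$. Also $\xi_\beta\le S_\beta(P)$ and $S_\beta(P)\ge1$. The atom at $\beta$ therefore contributes at least $\mu(\{\beta\})\delta_\beta(2)(\rho^n-2(\beta-1)b)$ to the cost. This is unbounded, a contradiction.

If $\beta<1$, then $\rho<1$. Take $t=2$ and perform a $1$-detachment, so that $\Delta=0$. The other entries exceed $2$ and contribute at least half of $S_\beta(P)$. Hence $\xi_\alpha\ge2^{\alpha-\beta}S_\beta(P)/2$ for $\alpha\ge\beta$, and $h(P')-h(P)=O(1/S_\beta(P))$. By Eq.~\ref{eq:a}, $\eta=O(a(P))$. The cost is thus $O(\rho^n)$ and tends to zero, contrary to Lemma~\ref{lem:cost}.

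So $\mu$ is concentrated at $\beta$, and $a=S_\beta$ on columns. This gives the loss in (i). Condition A.4 and Eq.~\ref{eq:delta} give $\beta<2$.

\emph{The case $\beta=1$.} By Lemma~\ref{lem:cost} and the limit found above, every $r$-detachment with $r\ge2$ costs at most $2r\mu(\{1\})\log2$. Take $P=(r+1,\one_x)$ with $x\to\infty$. Then $\eta=x+r+1$, $\Delta=\log((r+1)/r)$, and $\eta/\xi_\alpha\to1$ for each finite $\alpha$. Eq.~\ref{eq:cost} and Fatou's lemma give
$$\mu(\{\infty\})=0,\qquad\int\frac{\delta_\alpha(r)}{r}\,d\mu\le2\mu(\{1\})\log2.$$
Letting $r\to\infty$ shows that $\mu((2,\infty))=0$, by Eq.~\ref{eq:delta}. Taking $r=2$ gives Eq.~\ref{eq:mu}.

\emph{Every listed ranking occurs.} For $1<\beta<2$, use Power-BCubed. For the other cases, let $m_i$ be the least nonzero entry of row $i$, and let $P_j$ list the nonzero entries of column $j$. In case (i) with $\beta<1$, and in case (ii) with $\beta=1$, put respectively
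$$\Lambda(X)=\sum_ig_i^\beta\Big(\frac{g_i}{m_i}\Big)^2,\qquad \Lambda(X)=\sum_jc_j\int H_\alpha(P_j)\,d\mu+\sum_ig_i\log\frac{g_i}{m_i},$$
and let $f=-\Lambda/\sum_jc_j^\beta$. This measure ranks pure candidates as required. Both versions of $\Lambda$ are additive on sums. The first is multiplicative, and the second, divided by the number of objects, is additive on products. Together with $\Lambda([k]X)=k^\beta\Lambda(X)$, this gives C.1 to C.4.

Condition A.2 is immediate. Conditions A.1 and A.5 follow from A.2 and the fact that $g_i/m_i$ is at least the number of nonzero entries in row $i$. In A.3, the pairs $(g_i,m_i)$ change from $(n+1,1),(n,1)$ to $(n,n),(n+1,1)$, and no column entropy increases, so $\Lambda$ decreases.

In case (i), A.4 follows from Eq.~\ref{eq:delta}. In case (ii), Eq.~\ref{eq:cost} computes the change in $\Lambda$, with $\eta=c\le\xi_\alpha$ for $\alpha\ge1$. An $r$-detachment with $r\ge2$ therefore costs at most
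$$\int\delta_\alpha(r)\,d\mu\le\frac r2\int\delta_\alpha(2)\,d\mu\le2r\mu(\{1\})\log2,$$
while each $1$-detachment costs at least $2\mu(\{1\})\log2$. The latter bound is strict unless $\mu(\{1\})=1$. In that case the former is strict, because $\delta_1(2)=\log(27/4)<\log16$.
\end{proof}

Our last result assumes neither locality nor C.4.

\begin{theorem}\label{th:sym}
No admissible measure is symmetric.
\end{theorem}

\begin{proof}
Suppose that $f$ is admissible and symmetric. Put $U=\one_2$, $V=U^\top$ and
$$X=U^2V+4[2],\qquad X'=2[2]U+2UV.$$
Each of these tables has eight clusters of size two, two classes of size four and four classes of size two. So they are comparable, and so are their transposes. Since $a(U)=2$ and $a=w+\kappa L$,
\begin{align*}
a(X)-a(X')&=\big(a(UV)-2s(2)\big)\big(a(U)-2\big)=0,\\
a(X^\top)-a(X'^\top)&=\big(a(UV)-2s(2)\big)\big(a(V)-2\big)=\kappa^2L(UV)L(V).
\end{align*}
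If $\kappa\ne0$, then $X$ and $X'$ are tied while their transposes are not, contrary to symmetry.

Hence $\kappa=0$, so C.4 holds and case (ii) of Theorem~\ref{th:pure} applies. Since $H_\alpha\le H_1$ for $\alpha\ge1$, we obtain
$$L\big((2,1)+\one_2\big)\le3H_1(2,1)+2\log2=3\log3=L\big([2]+\one_3\big).$$
By symmetry, $f\big((2,1)^\top+\one_2^\top\big)\ge f\big([2]+\one_3^\top\big)$. This violates A.3 for $n=2$.
\end{proof}

Both A.3 and the full strength of A.4 are needed in Theorem~\ref{th:sym}. The measure $-\mathrm{VI}$ is symmetric and fails only A.3. Replacing $H_1$ by $H_{1/2}$ inside each row and column restores A.3, because $H_{1/2}(n,1)>H_1(n,1)$ for $n\ge2$. The resulting symmetric measure fails only A.4. It even satisfies A.4 when the clusters involved are whole classes, because $(r+1)\log2<2r\log2$.

\section{Conclusions}
\label{sec:conc}

We have studied when the micro-objects transformation preserves the ranking of two object clusterings that share their feature clustering. Together with two further consistency conditions and the usual meta-evaluation conditions, this requirement singles out the rankings of Power-BCubed among local measures. Among all measures, it excludes symmetry. With size monotonicity, it leaves an explicit list of rankings of pure candidates. Since these necessity results use only partitions, they also constrain every micro-object measure for overlapping biclusterings.

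Two questions remain open. We have not described how non-local admissible measures may rank impure candidates. We also do not claim that Eq.~\ref{eq:Mgen} is the only suitable extension of Power-BCubed to overlapping biclusterings, and it would be useful to find ordinal conditions that determine one.

\end{document}
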